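# How Many Spare Drones Does Fast Delivery Need? A Threshold for Quasi-Polynomial Algorithms on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Drone Delivery Problem with selectable starting positions (DDT-SP), agents with different speeds and restricted movement areas relay a package from a source to a destination as quickly as possible. Bartlmae, Hene, Könen and Röglin [ISAAC 2025] proved that no polynomial-time computable approximation ratio is attainable, even on a path, unless P = NP. We ask how many identical copies of each agent an algorithm needs in order to compete with the best schedule of the original fleet.

For quasi-polynomial algorithms on paths, the answer is exactly three, provided that NP is not contained in quasi-polynomial time. With three copies, we compute a schedule that is at least as fast as the original optimum, for arbitrary speeds and overlaps. With two copies, every polynomial-time computable ratio remains out of reach. More generally, competing with $b$ copies takes exactly $2b+1$ copies for every fixed $b$. On paths with polylogarithmically many distinct speeds, $2b$ copies suffice. On series-parallel graphs, no constant number of copies suffices in polynomial time unless P = NP, even if all speeds are equal.

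## 1 Introduction

A drone that is licensed for only part of a delivery network must hand its package to other drones. Erlebach, Luo and Spieksma [7] modeled the resulting coordination task as the *Drone Delivery Problem with respect to time* (DDT). We study the variant DDT-SP, in which the planner also chooses where the drones start.

Bartlmae, Hene, Könen and Röglin [2] showed that DDT-SP is inapproximable even when the network is a path. Their reduction depends on exact counting: each gadget has just enough drones, and one missing drone causes an enormous delay. An operator in this situation would buy spares. With unlimited spares the problem on a path is trivial, since every edge can be served by a copy of the fastest drone covering it. This leads to our question.

> *How many copies of each drone does an efficient algorithm need to compete with the optimum of the original fleet?*

To our knowledge, this question has not been studied. For quasi-polynomial algorithms on paths, it has a sharp answer. With one spare per drone the problem stays inapproximable, and with two spares the optimum can be matched exactly.

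**Related Work.** Erlebach et al. [7] proved inapproximability results for general graphs. They also used the relaxation with arbitrarily many copies as a step in their algorithms. Bartlmae, Hene and Luo [3] gave further hardness results for paths and grids. Luo et al. [10] studied the path case under the name *subinterval cover* and solved a two-speed case in polynomial time. The exact algorithm of [2] for paths takes time exponential in the largest number of agents that cover one vertex. For a different delivery model, Bärtschi et al. [4] studied resource augmentation in the form of larger batteries.

The closest work on duplicating resources concerns fire containment on trees and the non-uniform $k$-center problem. Chakrabarty, Goyal and Krishnaswamy [6] reduced the first problem to the second by representing the depths of a tree as widely separated scales. Our encoding of trees combines this idea with the courier-and-gap technique of [2]. Our rounding of speeds follows the geometric grouping of Adjiashvili, Baggio and Zenklusen [1] and of [6]. Blauth, Nöbel and Zenklusen [5] recently proved that doubling the resources solves fire containment on trees and gives a constant ratio for non-uniform $k$-center, both in polynomial time. We show that doubling is not enough once the resources have movement areas.

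**Our Results.** Let $n$ be the number of vertices and $k$ the number of agents. A *$c$-schedule* may use $c$ copies of each agent, and $\mathrm{OPT}_c$ is the least delivery time of a $c$-schedule. We write QP for deterministic quasi-polynomial time. Throughout, $b\ge1$ is a fixed integer, and $\alpha:\mathbb N\to[1,\infty)$ is any function computable in time polynomial in its argument. The main case is $b=1$.

In Section 3.1 we show that doubling the fleet does not remove the inapproximability.

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm computes, for every DDT-SP instance on a path, a $2b$-schedule with delivery time at most $\alpha(n)\cdot\mathrm{OPT}_b$.*

For $b=1$, this extends the hardness result of [2] from one copy to two, under a stronger complexity assumption. In Section 3.2 we show that one more copy removes the entire gap.

**Theorem 2.** *For DDT-SP on a path, a $(2b+1)$-schedule with delivery time at most $\mathrm{OPT}_b$ can be computed in time $(nk)^{O(\log^2 n)}$.*

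The last copy is needed only when there are many different speeds.

**Theorem 3.** *For DDT-SP on a path with $\kappa$ distinct speeds, a $2b$-schedule with delivery time at most $\mathrm{OPT}_b$ can be computed in time $(nk)^{O(\kappa\log n)}$. If the ratio of the largest to the smallest speed is $\rho$ and $0<\varepsilon\le1$, a $2b$-schedule with delivery time at most $(1+\varepsilon)\mathrm{OPT}_b$ can be computed in time $(nk)^{O((1+\varepsilon^{-1}\log\rho)\log n)}$.*

In Section 4 we adapt a construction of Kasperski and Zieliński [8] to show that there is no constant threshold on general graphs.

**Theorem 4.** *Consider DDT-SP on series-parallel graphs with all speeds equal, and the task of computing a $c$-schedule with delivery time at most $\alpha(n)\cdot\mathrm{OPT}_1$. For every constant $c$, this is impossible in polynomial time unless $\mathrm P=\mathrm{NP}$. For $c=\lfloor\log^{1-\varepsilon}n\rfloor$ with fixed $0<\varepsilon<1$, it is impossible in quasi-polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

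## 2 Preliminaries

**Setting.** An instance consists of an undirected graph $G$ with edge lengths $\ell(e)\ge0$, vertices $s$ and $t$, and a set of agents. Agent $a$ has a speed $v_a>0$ and a connected movement area with edge set $E_a$. It crosses $e\in E_a$ in time $\ell(e)/v_a$. Agents start at vertices of our choice within their areas, and they hand over the package at vertices without delay. The goal is to bring the package from $s$ to $t$ in minimum time.

Copies of an agent have the same speed and area but start and move independently. We assume that delivery is possible. All numbers are rationals in binary, and running times omit a factor polynomial in the input length.

**Useful Properties.** Erlebach et al. [7] showed that some optimal schedule lets every agent carry the package at most once, without interruption. We apply this fact to the individual copies.

On a path, we may assume that $s$ and $t$ are the endpoints and that each $E_a$ is a nonempty interval of edges. A *$c$-plan* partitions the edges into intervals, called *legs*, and assigns each leg $J$ to an agent $a$ with $J\subseteq E_a$. No agent may receive more than $c$ legs. Such a leg costs $\sum_{e\in J}\ell(e)/v_a$.

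**Observation 5.** *On a path, $\mathrm{OPT}_c$ is the minimum cost of a $c$-plan.*

*Proof.* Given a plan, place a copy of the assigned agent at the start of each leg. Conversely, take an optimal $c$-schedule in which each copy carries the package at most once. The edges over which one copy carries it form an interval, and these intervals cover the path. Shrinking them to a partition gives a $c$-plan of no greater cost. ∎

We regard every node of a rooted tree as its own ancestor. A rooted tree $F$ of depth $d\ge1$ is *defensible* if some set of non-root vertices, with at most one vertex at each depth, meets every root-to-leaf path. We use the following result of King and MacGillivray [9]; see also [6, Theorem 2.1].

**Fact 6.** *Deciding whether a rooted tree is defensible is NP-hard.*

## 3 Spare Drones on Path Graphs

### 3.1 Inapproximability with $2b$ Copies

We begin with an overview. A natural gadget for transmitting a truth value is an agent that can work at either end of its area, but not at both. A second copy defeats this gadget. We therefore use a crew of agents. Its task at one end occupies half of the doubled crew, and its task at the other end is a hard instance of Fact 6. In the no-case, the doubled crew must leave some small part of these tasks undone.

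Two difficulties remain. Faster crews may repair the failure, and we do not know where the failure occurs. We overcome the first by making slow crews much more numerous than fast ones. We overcome the second by copying the truth values to every possible place of failure.

Let $\varphi$ be a formula of size $M$ with three literals per clause. By Fact 6, we can compute in polynomial time a tree $F$ that is defensible if and only if $\varphi$ is satisfiable. Let $d$ be its depth.

**From trees to paths.** We will build an ordered rooted tree $T$. Every node $u$ has a *level* $\lambda(u)\in\mathbb N_0$, and levels never decrease from the root downwards. Some leaves are *terminals*. For a node $u$ with children $u_1,\dots,u_r$, where $r\ge0$, define the sequence of edges
$$W(u)=e_0\,W(u_1)\,e_1\cdots W(u_r)\,e_r .$$
Here $e_0,\dots,e_r$ are new edges, which are *owned* by $u$. The delivery path is $W(\text{root})$, and it has $n=2|T|$ vertices.

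We write $u<u'$ if $W(u)$ lies entirely to the left of $W(u')$. For sets of nodes, $S<S'$ means that this holds for all pairs. Inserting further nodes does not change this relation.

Let $\Lambda$ be the largest level and put $R=\lceil n\alpha(n)\rceil+1$. An edge owned by $u$ has length $R^{\Lambda-\lambda(u)}$. Agents also have levels, and an agent of level $\lambda$ has speed $R^{\Lambda-\lambda}$. Every edge that is not owned by a terminal has a *courier*, an agent of level $0$ whose area is just this edge. All other agents are *crew agents* and have positive level.

A plan is *clean* if no agent is assigned an edge whose owner has a smaller level than the agent. A clean plan costs less than $n$. Every other plan costs at least $R$.

In a clean plan, we say that a leg $J$ of a crew agent $a$ *guards* the lowest node $u$ with $J\subseteq W(u)$. Since $J$ then contains an edge owned by $u$,
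$$\lambda(u)\ge\lambda(a)\qquad\text{and}\qquad W(u)\cap E_a\neq\emptyset. \tag{1}$$
A node *burns* if none of its ancestors is guarded. By (1), every node of level $0$ burns. No terminal burns, because its edge has no courier.

To construct plans, we let each crew agent $a$ *select* at most $b$ nodes $u$ with $\lambda(u)=\lambda(a)$ and $W(u)\subseteq E_a$. A node is *covered* if it has a selected ancestor.

**Lemma 7.** *If some selection covers all terminals, then there is a clean $b$-plan.*

*Proof.* For every topmost selected node $u$, assign the leg $W(u)$ to an agent that selected it. All owners of edges in $W(u)$ have level at least $\lambda(u)$. Every remaining edge has a courier. ∎

**Gates.** Let $\beta$ be the largest level used so far. A new *gate* consists of three parts:

- a *crew* of $d$ agents with levels $\beta+1,\dots,\beta+d$;
- an *input forest* with $b$ isolated nodes on each of these levels;
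- an *output forest* consisting of $F$ without its root, where depth $i$ receives level $\beta+i$, together with $b-1$ additional isolated nodes on each level.

The leaves of the two forests are the input and output *ports*. They keep this name if they later receive children. To place a gate *between $p$ and $q$*, we make the roots of its input forest children of $p$ and the roots of its output forest children of $q$.

The area of each agent of the crew is the smallest subpath that contains $W(u)$ for all nodes $u$ of the gate, with respect to the final tree. By (1), a crew never guards a node of a gate created before its own. Let $D$ be twice the number of nodes in a gate.

**Lemma 8.**

*(a) If $F$ is defensible, then a crew can cover all its input ports. Alternatively, it can cover all its output ports.*

*(b) Suppose that $F$ is not defensible, and consider a clean $2b$-plan and a gate between $p$ and $q$. If $p$ and $q$ burn and no other crew guards a node of the gate, then some port of the gate burns.*

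*Proof.* (a) To cover the input, each agent selects the $b$ input nodes of its level. To cover the output, fix a set witnessing that $F$ is defensible. The agent of level $\beta+i$ selects the $b-1$ additional nodes of its level and the vertex of this set at depth $i$, if there is one.

(b) Suppose that no port burns. Then every port has a guarded ancestor inside the gate.

For $1\le i\le d$, nodes on the first $i$ levels of the gate can be guarded only by the first $i$ agents of the crew, by (1). These agents have at most $2bi$ legs. The input nodes and the additional output nodes on these levels use at least $(2b-1)i$ of them. Hence at most $i$ vertices of $F$ of depth at most $i$ are guarded.

Sort the guarded vertices of $F$ by depth. The $j$-th one has depth at least $j$, so we may replace it by its ancestor at depth $j$. The resulting set shows that $F$ is defensible, a contradiction. ∎

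**The variable layer.** We add gates in *layers*. Initially, $T$ consists of a root and one child for each clause, all of level $0$.

Layer $1$ has one gate for each variable $x$, with $p$ and $q$ both equal to the root. The roots of its input forest, followed by those of its output forest, are inserted immediately to the left of the first clause node. Thus the crews of this layer have disjoint areas.

The input ports of the gate form a *bundle* with label $x$, and its output ports form a bundle with label $\neg x$. A *row* is a family of bundles with one bundle for each literal. Layer $1$ creates the first row.

**Transfer layers.** Every layer $i\ge2$ is specified by existing bundles $S_r<\dots<S_1$ and nodes $q_1,\dots,q_r$ to the right of $S_1$. Either all $q_j$ are equal, or $q_1<\dots<q_r$. Let $K$ be the current number of nodes of $T$. It is an upper bound on the number of crew agents in earlier layers.

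For $j=1,\dots,r$ in turn, we go through the ports $p\in S_j$ from right to left. For each of them, we place
$$\mu_j=\left\lceil \frac{4bK D^{\,i-1}}{|S_j|}\right\rceil$$
gates between $p$ and $q_j$. Each input forest is inserted to the left of the existing children of $p$, and each output forest to the right of the existing children of $q_j$. The input ports of these gates are terminals. Their output ports form a new bundle $S'_j$. The new gates and the bundle $S'_j$ inherit the label of $S_j$.

By construction, $S'_1<\dots<S'_r$. If the gates of the layer are numbered in order of creation, their forests appear along the path in the order
$$\cdots\ \mathrm{in}_3\ \ \mathrm{in}_2\ \ \mathrm{in}_1\ \ \mathrm{out}_1\ \ \mathrm{out}_2\ \ \mathrm{out}_3\ \cdots . \tag{2}$$

Given a clean plan, we call a bundle created in layer $i$ *hot* if at least a $D^{-i}$ fraction of its ports burns. In particular, a hot bundle contains a burning port.

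**Lemma 9.** *Suppose that $F$ is not defensible, and consider a clean $2b$-plan and a transfer layer. If $S_j$ is hot and $q_j$ burns, then $S'_j$ is hot.*

*Proof.* Let $i$ be the index of the layer, and consider one of its gates. Crews created after the gate are too slow to guard its nodes. Crews created before it in the same layer cannot reach its nodes, by (1) and (2). So its nodes can be guarded only by its own crew and by crews of earlier layers. The latter have at most $2bK$ legs in total, and each leg guards one node.

Let $g=\mu_j|S_j|$ be the number of gates created for $S_j$. Since $S_j$ is hot, at least $gD^{-(i-1)}\ge4bK$ of these gates are attached to a burning port. Crews of earlier layers guard a node in at most $2bK$ of them. Lemma 8(b) therefore applies to at least $gD^{-(i-1)}/2$ gates.

Terminals do not burn, so each of these gates has a burning output port. As $|S'_j|\le gD/2$, the burning fraction of $S'_j$ is at least $D^{-i}$. ∎

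**Checking the clauses.** We use two kinds of transfer layers.

A *copy layer* takes all bundles of all existing rows as $S_r<\dots<S_1$. Every $q_j$ is the same new child of the root, which has level $0$ and is inserted immediately to the left of the first clause node. The layer creates a mirrored copy of every row, so the number of rows doubles. The rows remain ordered from left to right, and all of them lie to the left of the clause nodes.

We also maintain a list of *targets* $q_1<\dots<q_r$, each of which has a clause node as an ancestor. Initially, the targets are the clause nodes. For $h=1,2,3$, we perform the following phase.

1. Add copy layers until there are at least $r$ rows.
2. Add a *clause layer*, whose nodes $q_j$ are the targets. Its bundle $S_j$ comes from the $j$-th row from the right and is labeled with the $h$-th literal of the clause of $q_j$.
3. Replace the targets by all ports of $S'_1,\dots,S'_r$. These bundles do not belong to any row.

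After the third phase, all current targets are declared terminals. This completes the construction. Every edge lies in the area of some agent, so delivery is possible.

**Lemma 10.** *The instance can be constructed in time quasi-polynomial in $M$.*

*Proof.* Let $N_i$ be the number of nodes after layer $i$. We have $D,N_1\le M^{O(1)}$. Before layer $i$ there are at most $2^i$ rows, so this layer has $r\le2^{i+1}M$. It creates
$$\sum_j\mu_j|S_j|\le 4brKD^{i-1}+K$$
gates, where $K\le N_{i-1}+1$. Hence $N_i\le N_{i-1}M^{O(i)}$, which gives $\log N_i=O(i^2\log M)$.

A phase that begins after layer $i$ has at most $N_i$ targets, so it adds at most $\lceil\log_2N_i\rceil+1$ layers. The three phases therefore end after $O(\log M)$, $O(\log^3M)$ and $O(\log^7M)$ layers, respectively. Thus $\log n=O(\log^{15}M)$.

Finally, there are $O(n)$ agents and $\Lambda\le n$. All lengths and speeds can therefore be computed in time polynomial in $n$. ∎

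*Proof of Theorem 1.* Suppose first that $\varphi$ is satisfiable, so that $F$ is defensible. Fix a satisfying assignment, and select nodes according to Lemma 8(a):

- A variable gate covers its bundle with the true label.
- A gate of a transfer layer covers its output ports if its label is true, and its input ports otherwise.

Then every bundle with a true label is covered. Consider an input terminal of a transfer gate. If the label of the gate is false, the gate covers the terminal. If it is true, the parent of the terminal lies in a covered bundle.

Every final target has ancestors in three bundles, which are labeled with the three literals of its clause. One of these literals is true, so the target is covered too. By Lemma 7, $\mathrm{OPT}_b<n$.

Now suppose that $\varphi$ is unsatisfiable, so that $F$ is not defensible. Assume that there is a clean $2b$-plan. The root burns, and the nodes of a variable gate can be guarded only by its own crew. By Lemma 8(b), one of the two bundles of each variable contains a burning port and is therefore hot. Choose such a bundle for each variable and set its literal to false. This defines a truth assignment.

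Since nodes of level $0$ burn, Lemma 9 and induction over the copy layers show that every bundle with a false label in every row is hot.

Some clause $C$ is false under the assignment, and its clause node burns. If a target $q_j$ of $C$ burns at the start of a phase, then the corresponding bundle $S_j$ has a false label and is hot. By Lemma 9, one of the new targets of $C$ burns. After three phases we obtain a burning terminal, a contradiction. Hence $\mathrm{OPT}_{2b}\ge R>n\alpha(n)$.

An algorithm as in the theorem would thus return a schedule with delivery time less than $R$ exactly when $\varphi$ is satisfiable. By Lemma 10, this would decide 3-SAT in quasi-polynomial time. ∎

### 3.2 A Quasi-Polynomial Algorithm

A dynamic program that remembers which agents have been used may need exponentially many states. We avoid this by collecting agents in a few *pools* and remembering only one number per pool. The two ends of an agent's area are handled independently, which accounts for $2b$ copies. One more copy pays for rounding the speeds.

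**Pooled plans.** Fix $c\in\{2b,2b+1\}$. Build a balanced binary tree whose leaves are the edges of the path, in order. The intervals corresponding to its nodes are called *blocks*. Each edge lies in $O(\log n)$ blocks.

The *ends* of agent $a$ are the first and the last edge of $E_a$. We count them as two ends even if they coincide. Each end holds $bc$ *tokens*, so each agent owns $2bc$ tokens.

A *pool* is a triple $(U,P,v)$, where $U$ is a block, $P\subseteq U$ is an interval, and $v$ is the speed of some agent. A token of agent $a$ is *eligible* for this pool if its end lies in $U$, $P\subseteq E_a$, and $v_a\ge v$.

**Definition 11.** A *pooled plan of width $\omega$* consists of

- a set of pools, with at most $\omega$ pools for each block $U$;
- for each edge $e$, a pool $\pi(e)=(U,P,v)$ from this set with $e\in P$, at a cost of $\ell(e)/v$;
- an assignment of some tokens to pools for which they are eligible.

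The *legs* of a pool are the maximal runs of consecutive edges assigned to it. Each pool must receive at least $2b$ tokens for each of its legs.

**Lemma 12.** *A pooled plan can be turned in polynomial time into a $c$-plan of no greater cost.*

*Proof.* Give each leg $2b$ tokens of its pool, using every token at most once. Form a bipartite graph that joins each leg to the owners of its tokens. By eligibility, every neighbor of a leg can serve the entire leg at no less than the speed of the pool.

A set $X$ of legs holds $2b|X|$ tokens, and each agent owns $2bc$ tokens. So $X$ has at least $|X|/c$ neighbors. By Hall's theorem, all legs can be assigned to neighbors with at most $c$ legs per agent. A matching algorithm finds such an assignment. ∎

**Lemma 13.** *For $c=2b+1$, there is a pooled plan of width $O(\log n)$ and cost at most $\mathrm{OPT}_b$. For $c=2b$ and $\kappa$ distinct speeds, there is one of width $3\kappa$ and cost at most $\mathrm{OPT}_b$.*

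*Proof.* Take an optimal $b$-plan, and consider a leg $J$ served by agent $a$. Let $U$ be the smallest block that contains both $J$ and an end of $a$. Reserve $c$ tokens of that end for $J$. As $a$ serves at most $b$ legs, all reservations can be made disjoint. We define an interval $P$ by distinguishing two cases.

- If $J$ lies in a child $U'$ of $U$, put $P=U'$. This child meets $E_a$ but contains no end of $a$, so $U'\subseteq E_a$.
- Otherwise, put $P=J$. Then either $U$ is a single edge, or $J$ crosses the border between the children of $U$. This case occurs for at most one leg per block.

In both cases $J\subseteq P\subseteq U\cap E_a$. We group the legs by the pair $(U,P)$, which gives at most three groups per block. The tokens reserved for $J$ are eligible for every pool $(U,P,v)$ with $v\le v_a$.

For $c=2b$, open one pool for each speed that occurs in a group. Assign each leg and its $2b$ reserved tokens to the pool of its speed.

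For $c=2b+1$, put $\gamma=c/(2b)>1$. Consider a group $(U,P)$ with legs $J_1,\dots,J_g$, served at speeds $w_1\ge\dots\ge w_g$. Define
$$z_1=1,\qquad z_{i+1}=\lfloor\gamma z_i\rfloor+1,$$
and open the pool $(U,P,w_{z_i})$ for every $i$ with $z_i\le g$. Since $z_{i+1}>\gamma z_i$ and $g\le n$, there are $O(\log n)$ such pools. Assign $J_j$ to the $i$-th pool if $z_i\le j<z_{i+1}$. Its cost does not increase, because $w_{z_i}\ge w_j$.

List the reserved tokens of the group, starting with the $c$ tokens of $J_1$, then those of $J_2$, and so on. Give the tokens in positions $2b(j-1)+1,\dots,2bj$ to the pool of $J_j$. If this is the $i$-th pool, then
$$2bj\le2b\gamma z_i=c\,z_i .$$
So these tokens were reserved for legs among $J_1,\dots,J_{z_i}$. Their owners have speed at least $w_{z_i}$, and the tokens are eligible.

In both constructions we identify equal pools. Adjacent legs assigned to the same pool merge, which only reduces the number of tokens required. ∎

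**Lemma 14.** *A pooled plan of minimum cost among those of width $\omega$ can be computed in time $(nk)^{O(\omega\log n)}$.*

*Proof.* We sweep the path from left to right and maintain a set of *open* pools, each with an integer *balance*. At edge $e$, we perform the following steps.

1. For each block whose first edge is $e$, open at most $\omega$ of its pools with balance $0$.
2. Choose an open pool $\pi(e)=(U,P,v)$ with $e\in P$, and pay $\ell(e)/v$. If $e$ is the first edge of the path, or if $\pi(e)$ differs from the pool of the previous edge, subtract $2b$ from its balance.
3. Process the tokens whose end is $e$ one at a time. Either discard the token, or add $1$ to the balance of an open pool for which it is eligible.
4. For each block whose last edge is $e$, require all its pools to have nonnegative balance, and close them.

A pool $(U,P,v)$ is open throughout $U$, which contains $P$ and the ends of all eligible tokens. Its final balance is its number of tokens minus $2b$ times its number of legs. The successful runs of the sweep are therefore exactly the pooled plans of width $\omega$.

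The remainder of a run depends only on the current step, the open pools with their balances, and the pool chosen most recently in Step 2. There are $O(n^3k)$ possible pools, and $O(\omega\log n)$ of them are open at any time. Every balance lies between $-2bn$ and $2bck$. Hence there are $(nk)^{O(\omega\log n)}$ states. They form an acyclic graph, and a shortest path in this graph gives a cheapest run. ∎

*Proof of Theorems 2 and 3.* Apply Lemma 14 with the width given by Lemma 13, and convert the result using Lemma 12 and Observation 5. This proves Theorem 2 and the first part of Theorem 3.

For the second part, round every speed down to the form $v_{\min}(1+\varepsilon)^i$, where $v_{\min}$ is the smallest speed. This leaves $O(1+\varepsilon^{-1}\log\rho)$ distinct speeds and increases $\mathrm{OPT}_b$ by a factor of at most $1+\varepsilon$. Restoring the original speeds does not slow down the computed schedule. ∎

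## 4 Spare Drones on General Graphs

The algorithm uses the fact that a movement area meets the route in one interval. On a general graph, long detours allow an area to meet the route in many separate places. This lets us simulate the min-max shortest path problem. The recursion below is that of Kasperski and Zieliński [8], and we include its analysis for completeness.

*Proof of Theorem 4.* Let $\varphi$ have $m$ clauses with three literals each. We define two-terminal series-parallel multigraphs $H_i$, each with a family of edge sets called *scenarios*.

The graph $H_0$ is a single edge, which is also its only scenario. To build $H_{i+1}$, take a copy of $H_i$ for every occurrence of a literal. Compose the three copies of each clause in parallel, and compose the clauses in series. For every pair of complementary occurrences, each union of one scenario from each of the two copies is a scenario of $H_{i+1}$.

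Every scenario of $H_i$ has $2^i$ edges. The number $K_i$ of scenarios satisfies $K_{i+1}\le(3m)^2K_i^2$, so $K_i\le(3m)^{2^{i+1}}$. Two claims follow by induction on $i$.

- If $\varphi$ is satisfiable, some $s$–$t$ path meets every scenario in at most one edge. Choose a true occurrence in each clause and follow such a path in its copy. No two chosen occurrences are complementary.
- If $\varphi$ is unsatisfiable, every $s$–$t$ path contains a whole scenario. The path visits one occurrence per clause, and two of these must be complementary. It contains a whole scenario in each of the two copies.

We now turn $H_i$ into a delivery instance with all speeds equal to $1$. Replace an edge that lies in $z$ scenarios by a path of $2z+2$ edges of length $1$. Assign the edges in positions $3,5,\dots,2z+1$ to these $z$ scenarios, one each. Every other unit edge has its own courier. The edges assigned to a scenario are pairwise vertex-disjoint.

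Next, add in parallel to each unit edge a path of two *long* edges of length $R=\lceil n\alpha(n)\rceil+1$, where $n$ is the final number of vertices. The graph remains series-parallel. Each scenario has one agent, whose area consists of all long edges and the unit edges assigned to that scenario. This area is connected.

If $\varphi$ is satisfiable, the first claim gives $\mathrm{OPT}_1<n$.

Suppose that $\varphi$ is unsatisfiable and $\mathrm{OPT}_c<R$. Take an optimal $c$-schedule in which every copy carries the package at most once. The package crosses no long edge, so by the second claim it crosses all $2^i$ unit edges of some scenario agent. No other agent covers these edges. Since they are vertex-disjoint, each one needs a different copy. Hence $c\ge2^i$.

For $c<2^i$, an algorithm as in the theorem therefore decides $\varphi$. The instance has $n\le(3m)^{O(2^i)}$ vertices, which is polynomial for constant $i$. This proves the first statement.

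For the second, take the least $i$ with $2^i\ge(\log m)^{1/\varepsilon}$. Then $n$ is quasi-polynomial in $m$, and $\log n=O(2^{i(1+\varepsilon)})$. Consequently $\log^{1-\varepsilon}n=O(2^{i(1-\varepsilon^2)})$, which is less than $2^i$ for large $m$. ∎

## 5 Concluding Remarks and Future Work

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, a quasi-polynomial algorithm on paths needs exactly $2b+1$ copies of each agent to compete with $b$ copies. Below this threshold, no polynomial-time computable ratio is attainable. At the threshold, the optimum can be matched without any loss.

Both our algorithm and our reduction for paths take quasi-polynomial time. We do not know whether three copies, or any constant number, suffice in polynomial time. The LP-guided enumeration of [5] is a natural starting point. We also leave open whether the polynomial-time version of Theorem 1 follows from $\mathrm P\ne\mathrm{NP}$ alone. Finally, it would be interesting to determine the threshold for fixed starting positions, where the time at which an agent can reach its leg also matters.
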